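\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\om}{{\boldsymbol\omega}}
\newcommand{\xib}{{\boldsymbol\xi}}
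\newcommand{\Hs}{H^s_{\mathrm{mix}}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sharp Approximation Rates for Cauchy Random Features\\ with Unrestricted Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor-product Cauchy random features have been proposed for recovering functions of mixed Sobolev smoothness in operator learning. With $N$ features, a Monte Carlo argument gives an error of order $N^{-1/2}$ on $H^1_{\mathrm{mix}}$. The known lower bounds for arbitrarily trained coefficients count dimensions, and they allow a rate of almost $N^{-1}$. We close this gap. In every dimension $d\ge2$, no choice of coefficients or of the scaling parameter improves on $N^{-1/2}$. We also determine the exact order of the worst-case error over the unit ball. For a fixed scaling parameter it is $N^{-1}$ if $d=1$, $N^{-1/2}$ if $d=2$, and $N^{-1/2}(\log N/\log\log N)^{(d-1)/(2d)}$ if $d\ge3$. For $d\ge 2$, the best order over all scaling parameters is $N^{-1/2}(\log N)^{1/2-1/d}$. The results extend to every order of smoothness and to tensor-product Student distributions with any tail exponent.
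\end{abstract}

\section{Introduction}

A random feature model \cite{RR07,RR08} is a linear combination of $N$ plane waves whose frequencies are drawn at random and then frozen. Only the coefficients are trained, so fitting the model is a linear problem. This has made random features an attractive alternative to neural networks and kernel methods in operator learning \cite{NS21,BDHO24}. Liao, Needell, and Schaeffer \cite{LNS25} built an encoder-decoder method whose recovery maps use frequencies from the tensor-product Cauchy distribution. The associated function space is the Sobolev space $H^1_{\mathrm{mix}}$ of mixed smoothness, see also \cite{PW24}. Their error bounds depend on $N$ through a term of order $N^{-1/2}$, and they suggest other heavy-tailed distributions as a topic for further study.

The rate $N^{-1/2}$ is obtained from one explicit choice of coefficients, and there are reasons to expect that training could do better. The best $N$-dimensional subspace approximates the unit ball of $H^1_{\mathrm{mix}}$ on a $d$-dimensional cube with error of order $N^{-1}(\log N)^{d-1}$, see \cite{DTU18}. Moreover, plane waves with clustered frequencies and large coefficients behave like polynomials \cite{dBR90}, so they can reproduce frequencies that were never sampled. Fast rates are indeed known for other distributions. Ming and Yu proved the rate $N^{-s}$ for smoothness $s$ in one dimension, with frequencies of finite variance \cite{MY25}, and the rate $(N/\log N)^{-s/d}$ for isotropic Sobolev spaces \cite{MY26}. For Cauchy features, the general result of Bach \cite{Bach17} bounds the worst-case error on $H^1_{\mathrm{mix}}$ by a multiple of $(\log N/N)^{1/2}$.

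The existing lower bounds do not decide the question. Those of Bach \cite{Bach17} and of Chen, Luo, and Peng \cite{CLP26} are stated in terms of eigenvalues and hold for every set of frequencies. Hence they cannot exceed the error of the best set of frequencies. The bounds in \cite{YS19,HSSV21} also count dimensions, combined with symmetries of the distribution. Avron et al.\ \cite{AKMMVZ17} showed that classical random Fourier features undersample high frequencies, but their result concerns the spectral approximation of a regularized kernel matrix. It does not limit the span of the features. In fact, undersampling alone cannot be an obstruction: we will see that in one dimension Cauchy features reproduce frequencies of order $N$, although they become sparse beyond order $\sqrt N$.

In this paper, we determine the distance from a mixed Sobolev ball to the span of the features, up to constant factors. Our contributions are as follows.
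\begin{itemize}
\item {\bf Optimality of the Monte Carlo Rate.} For $d\ge2$, the function $\cos(A\sqrt N x_1)$, with $A$ a large constant, stays at a constant distance from the span of $N$ Cauchy features with high probability. This holds for every scaling parameter. Consequently, the term $N^{-1/2}$ in \cite{LNS25} cannot be improved by any training method.
\item {\bf Exact Worst-Case Rates.} We find the order of the worst-case error, including its logarithmic factors, and an optimal scaling parameter. Table \ref{Tab} shows the results for $H^1_{\mathrm{mix}}$.
\item {\bf Other Heavy Tails.} If each coordinate has a Student density decaying like $|t|^{-p}$, the rate for a fixed target in $\Hs$ is $N^{-s/\min\{p,d\}}$, for every $s>0$. Gaussian features give $N^{-s/d}$. Thus Cauchy features have a better rate than Gaussian features on these spaces exactly when $d\ge3$.
\end{itemize}

\begin{table}[!htbp]
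\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
fixed target & $N^{-1}$ & $N^{-1/2}$ & $N^{-1/2}$\\ \hline
worst case, fixed $\gamma$ & $N^{-1}$ & $N^{-1/2}$ & $N^{-1/2}(\log N/\log\log N)^{(d-1)/(2d)}$\\ \hline
worst case, best $\gamma$ & $N^{-1}$ & $N^{-1/2}$ & $N^{-1/2}(\log N)^{(d-2)/(2d)}$\\ \hline
\end{tabular}
\caption{Exact order of best approximation on the unit ball of $H^1_{\mathrm{mix}}$ by $N$ Cauchy features with scaling parameter $\gamma$. In the first row, the target is the hardest one that can be chosen before the features are drawn.}
\label{Tab}
\end{table}

Section \ref{Sec:problem} states the problem. Section \ref{Sec:RF} contains the main theorem and the proofs of the lower and upper bounds. Section \ref{Sec:Operator} applies the lower bound to operator learning.

{\bf Notations.} We write $[N]=\{1,\dots,N\}$, use bold letters for vectors, and let $\eb_1$ be the first coordinate vector. For a function $F$ on $\R^d$, $\|F\|_\infty$ is its supremum norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension $d$, the tail exponent $p$, and the smoothness $s$. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $N$ is assumed to be sufficiently large.

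\section{Problem Statement}
\label{Sec:problem}

Let $D=[-1,1]^d$ and $\phi_\om(\xb)=\exp(i\langle\om,\xb\rangle)$. We normalize the Fourier transform by $f=\int\hat f(\om)\phi_\om\,d\om$. For $s>0$, the space $\Hs$ consists of the functions on $\R^d$ with finite norm
\[
\|f\|_{\Hs}=\|w^s\hat f\|_{L^2(\R^d)},\qquad w(\om)=\prod_{j=1}^d(1+\omega_j^2)^{1/2}.
\]

\begin{assumption}
\label{A:freq}
The frequencies $\Omega=\{\om_k\}_{k\in[N]}$ are independent with density
\[
\rho(\om)=\prod_{j=1}^d\varrho(\omega_j),\qquad \varrho(t)=\frac{c_p}{\gamma}\Big(1+\frac{t^2}{\gamma^2}\Big)^{-p/2},
\]
where $p>1$ is fixed and $c_p$ is the normalizing constant. The scaling parameter $\gamma>0$ is non-random and may depend on $N$.
\end{assumption}

Cauchy features correspond to $p=2$. Let $V_N$ be the complex span of $\{\phi_{\om_k}\}_{k\in[N]}$ and define
\[
E(f)=\inf_{v\in V_N}\|f-v\|_{L^2(D)},\qquad \Ec=\sup_{\|f\|_{\Hs}\le1}E(f).
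\]
Every trained model belongs to $V_N$. Therefore $E(f)$ bounds from below the error of min-norm interpolation, of ridge regression, and of any other method, whatever data it uses. The worst-case error $\Ec$ is the relevant quantity when one draw of features must serve all outputs of an operator.

\begin{problem}
Determine the order of $E(f)$ for targets fixed in advance, the order of $\Ec$, and the improvement that can be gained by tuning $\gamma$.
\end{problem}

\section{Random Feature Approximation Error}
\label{Sec:RF}

\subsection{Set-up and Notations}

Put $L=\log N$ and $q=\min\{p,d\}$, and let
\[
\kappa=\log(e+L/\gamma^d),\qquad R_0=\max\{1,\gamma\},\qquad R_1=\max\{R_0,(L/\kappa)^{1/d}\}.
\]
For $\gamma\le N^{1/d}$ we define two frequency scales,
\begin{equation}
\label{scales}
n_j=\max\Big\{N^{1/d},\ \big(N\gamma^{p-1}/R_j^{d-1}\big)^{1/p}\Big\},\qquad j=0,1.
\end{equation}
For $\gamma>N^{1/d}$ we set $n_0=n_1=N^{1/d}$. Considering $\gamma\le1$ and $\gamma>1$ separately gives
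\begin{equation}
\label{order}
N^{1/d}\le n_1\le n_0\le N^{1/q}.
\end{equation}
The scale $n_0$ will govern $E(f)$, and $n_1$ will govern $\Ec$. The first term in \eqref{scales} is the polynomial degree that $N$ clustered frequencies can imitate. To interpret the second, note that at distance $t\gg\gamma$ along a coordinate axis, the frequencies lie mostly in a tube of width $\gamma$, with about $N\gamma^{p-1}t^{-p}$ points per unit length. The second term is the distance at which this number falls to $R_j^{d-1}$.

Both bounds are proved by duality. For $g\in L^2(D)$ let $F_g(\om)=\int_Dg\phi_\om\,d\xb$. Then
\begin{equation}
\label{dual}
E(f)=\sup\Big\{\Big|\int_Dfg\,d\xb\Big|:\ \|g\|_{L^2(D)}\le1,\ F_g=0\text{ on }\Omega\Big\},
\end{equation}
and $\int_Dfg\,d\xb=\int\hat fF_g\,d\om$ for $f\in L^2(\R^d)$.

Let $\Bc_\sigma$ be the space of functions $F(\om)=\int\phi_\om\,d\nu$, where $\nu$ is a finite complex measure on $[-\sigma,\sigma]^d$. It is invariant under translation and complex conjugation, and $\Bc_\sigma\cdot\Bc_{\sigma'}\subset\Bc_{\sigma+\sigma'}$. Bernstein's inequality states that $\|\partial^\alpha F\|_\infty\le\sigma^{|\alpha|}\|F\|_\infty$ for $F\in\Bc_\sigma$.

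We fix a Schwartz function $\psi\in\Bc_{1/4}$ with $\psi\ge1$ on $[-1,1]^d$. The transform of a suitable product of smooth, even, nonnegative bumps has this property. We also fix a smooth, real, compactly supported product function $\chi$ with $\chi=1$ on $D$. Our hard targets are
\begin{equation}
\label{target}
f_t(\xb)=\chi(\xb)\cos(tx_1),\qquad \|f_t\|_{\Hs}\le Ct^s\quad(t\ge1).
\end{equation}

\subsection{Main Results}

\begin{theorem}[{\bf Exact Approximation Rates}]
\label{main}
Let Assumption \ref{A:freq} hold, and let $s>0$ and $\delta\in(0,1)$. For $N\ge N_0$, each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] There is a non-random real function $f\ne0$, depending on $N$ but not on $\gamma$, such that for every choice of $\gamma>0$,
\[
E(f)\ge cN^{-s/q}\|f\|_{\Hs}.
\]
Conversely, if $\gamma$ is fixed, then each $f\in\Hs$ satisfies $E(f)\le CN^{-s/q}\|f\|_{\Hs}$.
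\item[(ii)] If $\gamma$ is fixed, then
\[
\Ec\asymp\begin{cases}N^{-s/d}&\text{if }p\ge d,\\[2pt] N^{-s/p}\,(\log N/\log\log N)^{s(d-1)/(pd)}&\text{if }p<d.\end{cases}
\]
\item[(iii)] For every choice of $\gamma>0$,
\[
\Ec\ge cN^{-s/q}(\log N)^{s(1/q-1/d)}.
\]
For $\gamma=(\log N)^{1/d}$, the reverse inequality holds with a constant $C$ in place of $c$.
\end{enumerate}
The constants and $N_0$ depend only on $d,p,s,\delta$, and also on $\gamma$ in the statements where it is fixed.
\end{theorem}

\begin{remark}
The same rates hold on every compact domain with nonempty interior. Such a domain lies between two cubes, $V_N$ is invariant under translation, and a dilation changes $\gamma$ and the norms only by constant factors.
\end{remark}

\begin{remark}
The logarithmic factors in (ii) come from rare gaps along the coordinate axes. For fixed $\gamma$, a tube with $R^{d-1}$ points per unit length can compensate for a gap up to a length of order $R\log R$. An empty gap of that length has probability $\exp(-\Theta(R^d\log R))$. It appears somewhere along the axis when $R^d\log R$ is a small multiple of $\log N$.
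\end{remark}

\subsection{Lower Bound}

\begin{theorem}[{\bf Lower Bound for Every Scaling Parameter}]
\label{lower}
Let Assumption \ref{A:freq} hold and let $\delta\in(0,1)$. There are $A,c,N_0$, depending only on $d,p,s,\delta$, such that for all $N\ge N_0$ and $\gamma>0$:
\begin{enumerate}
\item[(a)] for each $t\ge An_0$, we have $E(f_t)\ge c$ with probability at least $1-\delta$;
\item[(b)] $\Ec\ge cn_1^{-s}$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

In view of \eqref{dual}, we need a band-limited function that vanishes on $\Omega$ and is nearly maximal at $t\eb_1$. We build it as a product, as is customary in the one-dimensional theory of incomplete systems of exponentials \cite{Red77}.

\begin{definition}[{\bf Annihilator}]
A $(\sigma,\theta)$-annihilator of a finite set $S\subset\R^d$ at $t\in\R$ is a function $F\in\Bc_\sigma$ such that $F=0$ on $S$, $\|F\|_\infty\le1$, and $|F(t\eb_1)|\ge1-\theta$.
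\end{definition}

The product of annihilators of two sets is an annihilator of their union, and both parameters add. A single point $\zb$ with $z_1\ne t$ has the annihilator
\begin{equation}
\label{single}
\cos\Big(\frac{\pi(\omega_1-t)}{2(z_1-t)}\Big),\qquad\text{with }\sigma=\frac{\pi}{2|z_1-t|},\quad\theta=0.
\end{equation}
Using only \eqref{single} would require $t$ to be of order $N$. The main step is Lemma \ref{tube}, which annihilates $M$ random points for roughly the cost of $M^{1/d}$ single points. It relies on the following Remez-type estimate, proved by the factorization argument familiar from Mahler's measure \cite{Mah62}.

\begin{lemma}
\label{remez}
Let $Z_1,\dots,Z_d$ be independent random variables in the closed unit disc such that $\Pbb(|Z_j-\zeta|\le r)\le a_jr$ for all $\zeta\in\C$ and $r>0$, where $a_j\ge1$. Let $P\neq 0$ be a polynomial of degree at most $k_j$ in the $j$-th variable, and let $\|P\|$ be its maximum modulus on the closed unit polydisc. Then, with probability at least $3/4$,
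\[
|P(Z_1,\dots,Z_d)|\ge\|P\|\prod_{j=1}^d(9a_j)^{-4k_j}.
\]
\end{lemma}
\begin{proof}
For all $\zeta\in\C$ we have
\[
\E\log|Z_j-\zeta|\ge-\int_0^\infty\min\{1,a_je^{-u}\}\,du=-\log(ea_j).
\]
For $|\zeta|>2$ we also have $|Z_j-\zeta|\ge(1+|\zeta|)/3$. Hence $\E\log|Z_j-\zeta|\ge\log(1+|\zeta|)-\log(9a_j)$ for every $\zeta$. By factorization, a univariate polynomial $Q$ of degree at most $k_j$ satisfies
\[
\E\log|Q(Z_j)|\ge\log|Q(z)|-k_j\log(9a_j)\qquad\text{for all }|z|\le1.
\]
Start from a point at which $|P|=\|P\|$, and replace its coordinates by $Z_1,\dots,Z_d$ one at a time. This shows that the nonnegative variable $\log(\|P\|/|P(Z_1,\dots,Z_d)|)$ has mean at most $\sum_jk_j\log(9a_j)$. Markov's inequality gives the result.
\end{proof}

We also use Talagrand's inequality on control by two points \cite[Theorem 3.1.1]{Tal95}. Let $X=(X_l)$ be a finite tuple of independent random elements, and let $S$ be a closed set of tuples. Then for every integer $r\ge1$,
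\begin{equation}
\label{talagrand}
\Pbb\Big(\min_{y,y'\in S}\#\{l:X_l\notin\{y_l,y_l'\}\}\ge r\Big)\le2^{-r}\,\Pbb(X\in S)^{-2}.
\end{equation}

\begin{lemma}[{\bf Annihilating a Tube}]
\label{tube}
Let $I=[\tau-b,\tau+b]$ with $b\ge\gamma$, let $T=|t-\tau|\ge2b$, and let $M\ge2$. Let $\mu$ be the distribution on $\R^d$ with independent coordinates, the first uniform on $I$ and the others with density $\varrho$. With probability at least $1-C/M$, a Poisson process with intensity measure at most $M\mu$ has a $(\sigma,2/M)$-annihilator at $t$, where
\[
\sigma=\frac{C}{T}\,M^{1/d}\big(\log(eb/\gamma)\big)^{1-1/d}.
\]
\end{lemma}
\begin{proof}
By translation, we may assume $\tau=0$. Let $m=\lceil2M\rceil$. By Chebyshev's inequality, the process can be coupled with independent samples $\zb_1,\dots,\zb_m$ from $\mu$ which contain it with probability at least $1-1/M$. It suffices to annihilate these samples. Put
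\[
b_1=b,\quad b_2=\dots=b_d=\gamma,\quad\beta_j=\log(eT/b_j),\quad K=(m\beta_1\cdots\beta_d)^{1/d}.
\]
Since $1\le\beta_1\le\beta_j\le\beta_1\log(eb/\gamma)$, we have
\begin{equation}
\label{Kbound}
m^{1/d}\le K/\beta_1\le m^{1/d}\big(\log(eb/\gamma)\big)^{1-1/d}.
\end{equation}
Let $\Tc_k\subset\Bc_{k/T}$ be the space of polynomials of degree at most $k$ in each of the variables $e^{i\omega_j/T}$.

\emph{Step 1: separating one point with constant probability.} Fix any $\ub\in\R^d$. Let $S_\ub$ be the set of $(m-1)$-tuples of points on which some $P\in\Tc_{CK/\beta_1}$ with $P(\ub)=1$ and $\|P\|_\infty\le e^{CK}$ vanishes. This set is closed by compactness. We claim that $\mu^{m-1}(S_\ub)\ge1/2$, with $C$ independent of $\ub$.

Define $\mu'$ like $\mu$, with $I$ replaced by $[-2b,2b]$, and let $\mu'_\yb$ be its translate by $\yb$. Since $1+(x-y)^2\le3(1+x^2)$ for $|y|\le1$, there is an integer $\Gamma=\Gamma(d,p)$ such that
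\[
\mu\le\Gamma\mu'_\yb\qquad\text{for all }\yb\in B:=\textstyle\prod_j[-b_j,b_j].
\]
Draw independent samples $\vb_1,\vb_2,\dots$ from $\mu'$ and an independent uniform point $\Yb\in B$. Let $k_j=\lfloor4\Gamma K/\beta_j\rfloor$, so that $\prod_j(k_j+1)>4\Gamma m$. Then some nonzero polynomial $Q$, of degree at most $k_j$ in $e^{i\omega_j/T}$, vanishes at $\vb_1,\dots,\vb_{4\Gamma m}$. We choose $Q$ as a measurable function of these points, so that it is independent of $\Yb$.

The variables $\exp(i(u_j-Y_j)/T)$ are independent and uniform on arcs of length $2b_j/T\le 1$. Lemma \ref{remez} applies with $a_j=\pi T/b_j$ and gives
\[
|Q(\ub-\Yb)|\ge e^{-CK}\|Q\|_\infty
\]
with probability at least $3/4$.

Next, accept each point $\vb_l+\Yb$ with probability $\Gamma^{-1}(d\mu/d\mu'_\Yb)(\vb_l+\Yb)$. The accepted points are independent samples from $\mu$, and the index of the $m$-th one has mean $\Gamma m$. So, with probability at least $3/4$, the first $m$ accepted points have indices at most $4\Gamma m$. When both events occur, $P=Q(\cdot-\Yb)/Q(\ub-\Yb)$ shows that the first $m-1$ accepted points form a tuple in $S_\ub$. This proves the claim.

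\emph{Step 2: separating all points at once.} Let $r=\lceil2\log_2m\rceil$. For each $h\in[m]$, condition on $\zb_h$ and apply \eqref{talagrand} to the other $m-1$ points, with $S=S_{\zb_h}$. By a union bound, the following holds with probability at least $1-4/m$. For every $h$, a product of two polynomials as in Step 1 equals $1$ at $\zb_h$ and vanishes at all but at most $r$ of the other points.

With probability at least $1-1/m$, the first coordinates $z_{1,1},\dots,z_{m,1}$ are also pairwise $b/m^3$ apart. We then remove each exceptional point $\zb_l$ with the factor
\[
\frac{e^{i\omega_1/T}-e^{iz_{l,1}/T}}{e^{iz_{h,1}/T}-e^{iz_{l,1}/T}},
\]
whose modulus is at most $4m^3T/b\le4m^3e^{\beta_1}$. By \eqref{Kbound}, $r\le CK/\beta_1$ and $r\log(4m^3e^{\beta_1})\le CK$. We obtain functions $P_1,\dots,P_m$ with
\[
P_h\in\Tc_{CK/\beta_1},\qquad P_h(\zb_l)=\delta_{hl},\qquad\|P_h\|_\infty\le e^{CK}.
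\]

\emph{Step 3: correcting a peak function.} Let $H(\om)=\sin^k(\pi\omega_1/(2t))$, which belongs to $\Bc_{\pi k/(2T)}$ and satisfies $H(t\eb_1)=\|H\|_\infty=1$. Since $T\ge2b$,
\[
|H(\zb_h)|\le\big(\pi b/(2T)\big)^k\le e^{-c\beta_1k}.
\]
Take $k=\lceil C'K/\beta_1\rceil$ with $C'$ large. Since $\log m\le CK$, the function
\[
F=H-\sum_{h=1}^mH(\zb_h)P_h
\]
satisfies $\|F-H\|_\infty\le1/M$, and it vanishes at every $\zb_h$. By \eqref{Kbound}, $F/(1+1/M)$ is the required annihilator.
\end{proof}

In the rest of this subsection, $\Pi$ is a Poisson process with intensity $2N\rho$. We couple it with $\Omega$ so that $\Omega\subset\Pi$ with probability at least $1-2/N$.

\begin{lemma}[{\bf Annihilating the Central Frequencies}]
\label{core}
Let $t\ge2\gamma$. With probability at least $1-CN^{-1/d}$, the set $\Pi\cap\{|\omega_1|\le t/2\}$ has a $(CN^{1/d}/t,\,CN^{-1/d})$-annihilator at $t$.
\end{lemma}
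\begin{proof}
Write $t/2=2^Jb$ with $b\in[\gamma,2\gamma)$. Split the set into the part with $|\omega_1|\le b$, indexed by $j=0$, and the parts with $2^{j-1}b<|\omega_1|\le2^jb$ for $j\in[J]$. The $j$-th part satisfies the intensity hypothesis of Lemma \ref{tube} with
\[
I=[-2^jb,2^jb],\qquad T=t,\qquad M_j=CN2^{-j(p-1)}.
\]
Apply that lemma to the parts with $M_j\ge N^{1/d}$. Over these parts $\sum_j1/M_j\le CN^{-1/d}$, which controls both the failure probability and the total $\theta$. The total $\sigma$ is at most
\[
\frac{CN^{1/d}}{t}\sum_{j\ge0}2^{-j(p-1)/d}(j+2)\le\frac{CN^{1/d}}{t}.
\]
The number of points in the remaining parts is Poisson with mean at most $CN^{1/d}$. With probability at least $1-CN^{-1/d}$, it is at most twice this bound. By \eqref{single}, each of these points adds at most $\pi/t$ to $\sigma$.
\end{proof}

The next lemma treats sparse regions. It combines dimension counting with translation invariance, in the spirit of Landau's density theorem \cite{Lan67} and of the symmetry arguments in \cite{YS19,HSSV21}.

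\begin{lemma}[{\bf Annihilating a Sparse Set}]
\label{sparse}
Let $\Pi'$ be a finite Poisson process on $\R^d$. Suppose that either $\Pi'$ or its projection to the first coordinate has intensity at most $\varepsilon$. For each $t$, with probability at least $1-C\varepsilon$, the set $\Pi'$ has a $(1/4,1/4)$-annihilator at $t$.
\end{lemma}
\begin{proof}
The second case follows from the first in dimension one, by using a function of $\omega_1$ alone. For the first case, work in $L^2([-1/4,1/4]^d)$ with normalized measure. For a finite set $S$, let $P_S$ be the orthogonal projection onto the span of $\{\phi_\om\}_{\om\in S}$, and put $h_S(\om)=\|P_S\phi_\om\|^2$. This quantity increases with $S$ and is unchanged when $S$ and $\om$ are translated together. Applying Plancherel's theorem to an orthonormal basis of the span gives $\int h_S\,d\om=(4\pi)^d\,\#S$.

Embed $\Pi'$ in a stationary Poisson process $\Lambda$ of intensity $\varepsilon$, and let $B=[-a,a]^d$. For each $\yb\in B$,
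\[
\E h_{\Lambda\cap(t\eb_1+B)}(t\eb_1)=\E h_{\Lambda\cap(\yb+B)}(\yb)\le\E h_{\Lambda\cap2B}(\yb).
\]
The average of the right side over $\yb\in B$ is at most $(8\pi)^d\varepsilon$. Letting $a\to\infty$ gives $\E h_{\Pi'}(t\eb_1)\le(8\pi)^d\varepsilon$. The function
\[
F(\om)=\langle\phi_\om,\phi_{t\eb_1}-P_{\Pi'}\phi_{t\eb_1}\rangle
\]
lies in $\Bc_{1/4}$, vanishes on $\Pi'$, is bounded by $1$, and equals $1-h_{\Pi'}(t\eb_1)$ at $t\eb_1$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $t\ge\pi$ and that $\Omega$ has a $(1/2,1/2)$-annihilator at $t$. By \eqref{single}, the set $\Omega\cup\{-t\eb_1\}$ has a $(3/4,1/2)$-annihilator $F$. Then $F\psi(\cdot-t\eb_1)=F_g$ for some $g\in L^2(D)$, and $\|g\|_{L^2(D)}\le C$ by Plancherel's theorem. Moreover,
\[
\Big|\int_Df_tg\,d\xb\Big|=\tfrac12|F_g(t\eb_1)+F_g(-t\eb_1)|\ge\tfrac14.
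\]
Hence $E(f_t)\ge c$ by \eqref{dual}. It therefore suffices to find a $(1/2,1/2)$-annihilator of $\Pi$: at the given $t$ for part (a), and, by \eqref{target}, at some $t\asymp n_1$ for part (b).

\emph{Part (a).} If $t<2\gamma$, then $\gamma>AN^{1/d}/2$, so $\Pi$ has intensity at most $CN\gamma^{-d}\le C/A$. For large $A$, Lemma \ref{sparse} gives the result.

Now let $t\ge2\gamma$. Since $t\ge AN^{1/d}$, Lemma \ref{core} gives a $(1/4,1/4)$-annihilator of $\Pi\cap\{|\omega_1|\le t/2\}$ when $A$ and $N$ are large. The first coordinates of the remaining points have intensity at most
\[
CN\gamma^{p-1}t^{-p}\le CA^{-1}R_0^{d-1}.
\]
For $\gamma\le N^{1/d}$ this inequality follows from \eqref{scales}. For $\gamma>N^{1/d}$ it follows from $N\gamma^{p-1}t^{-p}\le N/t\le A^{-1}\gamma^{d-1}$. Thus, if $\gamma\le1$, the projected intensity is at most $C/A$. If $\gamma>1$, the intensity in $\R^d$ is at most $C/A$, because $\varrho\le c_p/\gamma$. In both cases Lemma \ref{sparse} applies, and we multiply the two annihilators. The total failure probability is at most $C/A+CN^{-1/d}$, which is below $\delta$ for large $A$ and $N$.

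\emph{Part (b).} If $n_1=n_0$, this follows from part (a). Otherwise $d\ge2$, $\gamma\le N^{1/d}$, and
\[
R:=R_1=(L/\kappa)^{1/d}>\max\{1,\gamma\}.
\]
Put $n=An_1$ and $\ell=2R\kappa$. Since $\kappa<L$, we have $\ell\le2L<n/2$. By \eqref{scales},
\[
2N\varrho(\omega_1)\le\lambda:=\varepsilon R^{d-1}\quad\text{for }|\omega_1|\ge n/2,\qquad\text{where }\varepsilon=CA^{-p}.
\]
Note that $\lambda\ell=2\varepsilon L$. For $t\in[n,2n]$, consider the slab $W_t=\{|\omega_1-t|<\ell\}$.

We first annihilate $\Pi\setminus W_t$. Lemma \ref{core} handles the points with $|\omega_1|\le t/2$, with $\sigma\le C/A$. Split the other points according to the conditions
\[
2^j\ell\le\pm(\omega_1-t)<2^{j+1}\ell,\qquad j\ge0.
\]
Lemma \ref{tube} applies to each part, with
\[
b=2^jR\kappa\ge\gamma,\qquad T=3b,\qquad M=2b\lambda=2^{j+1}\varepsilon L.
\]
Since $R^d\le L$, we have $\log(R/\gamma)\le\kappa$, and therefore $\log(eb/\gamma)\le(j+3)\kappa$. The value of $\sigma$ for this part is at most
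\[
C\lambda^{1/d}\Big(\frac{(j+3)\kappa}{2^jR\kappa}\Big)^{1-1/d}=C\varepsilon^{1/d}\big((j+3)2^{-j}\big)^{1-1/d}.
\]
As $d\ge2$, these values sum to at most $C\varepsilon^{1/d}$. The values of $\theta$ and the failure probabilities sum to at most $C/(\varepsilon L)$. Only finitely many parts are nonempty, so we may multiply their annihilators.

Fix $A$ so large that the total $\sigma$ is at most $1/2$ and $4\varepsilon\le1/(2d)$. Call $t$ \emph{good} if $\Pi\setminus W_t$ has a $(1/2,1/2)$-annihilator at $t$. We have shown that $t$ is good with probability $1-o(1)$ as $N\to\infty$, uniformly in $t$ and $\gamma$.

It remains to find a good $t$ whose slab is empty. Restrict $t$ to $(n+2\ell\Z)\cap[n,2n]$. The corresponding slabs are disjoint, and there are at least $N^{1/d}/(4L)$ of them. They are empty independently, each with probability at least $e^{-2\lambda\ell}=N^{-4\varepsilon}$. The number $X$ of empty slabs therefore satisfies
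\[
\E X\ge\frac{N^{1/(2d)}}{4L}\to\infty,\qquad\Pbb(X\le\E X/2)\le\frac4{\E X}.
\]
Let $X'$ count the empty slabs $W_t$ for which $t$ is not good. Since $\Pi\cap W_t$ and $\Pi\setminus W_t$ are independent, $\E X'=o(\E X)$. By Markov's inequality, $X'<\E X/2<X$ with probability $1-o(1)$. On this event, $\Pi$ has a $(1/2,1/2)$-annihilator at some $t\in[An_1,2An_1]$.
\end{proof}

\begin{remark}
The exponent $s/q$ cannot be improved even for a single target that is independent of $N$ and $\gamma$. Let
\[
f=\sum_{j\ge1}j^{-1}2^{-js}f_{2^j}.
\]
This is $\chi$ times a periodic $H^s$ function of $x_1$, so $f\in\Hs$. Apply the proof of part (a) with $t=2^J\in[AN^{1/q},2AN^{1/q})$. Use \eqref{single} to annihilate all points $\pm2^j\eb_1$ with $j\le2J$, other than $t\eb_1$. This adds at most $4\pi J/t\le1/4$ to $\sigma$. With probability at least $1-\delta$, we obtain
\[
E(f)\ge cJ^{-1}t^{-s}-Ct^{-2s}\ge c'N^{-s/q}/\log N,
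\]
where $c'>0$ depends only on $d,p,s,\delta$.
\end{remark}

\subsection{Upper Bound}

In this subsection we fix $\gamma_0\in(0,1]$ and allow the constants to depend on it.

\begin{theorem}[{\bf Matching Upper Bound}]
\label{upper}
Let Assumption \ref{A:freq} hold. There is $c_0=c_0(d,p)>0$ such that for $\gamma_0\le\gamma\le c_0N^{1/d}$ and $N\ge N_0(d,p,s,\gamma_0)$:
\begin{enumerate}
\item[(a)] $\E[E(f)^2]\le Cn_0^{-2s}\|f\|_{\Hs}^2$ for each $f\in\Hs$;
\item[(b)] $\Ec\le Cn_1^{-s}$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

We show that a band-limited function vanishing on $\Omega$ is small wherever $w$ is well below $n_0$ or $n_1$. For $\xib\in\Z^d$, let $U_\xib=\xib+[-1/2,1/2)^d$ and define
\[
\eta_\xib=\sup\big\{|F(\om)|:\ \om\in U_\xib,\ F\in\Bc_2,\ \|F\|_\infty\le1,\ F=0\text{ on }\Omega\big\}\le1.
\]
We call a function $F$ as in this definition \emph{admissible}. Its real and imaginary parts are admissible too, so we may restrict to real $F$ at the cost of a factor $2$.

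\begin{lemma}[{\bf Localization}]
\label{local}
For all $f\in L^2(\R^d)$,
\[
E(f)^2\le C\sum_{\xib\in\Z^d}\eta_\xib^2\,\|\hat f\|_{L^2(U_\xib)}^2.
\]
\end{lemma}
\begin{proof}
Let $g$ be as in \eqref{dual}, and put $a_\xib=\|F_g\psi(\cdot-\xib)\|_\infty$. The function $F_g\psi(\cdot-\xib)$ lies in $\Bc_2$ and vanishes on $\Omega$. Hence $|F_g|\le\eta_\xib a_\xib$ on $U_\xib$. The Cauchy--Schwarz inequality and Plancherel's theorem give $a_\xib\le C\|F_g\psi(\cdot-\xib)\|_{L^2}$, so $\sum_\xib a_\xib^2\le C\|F_g\|_{L^2}^2\le C$. Finally,
\[
\Big|\int\hat fF_g\,d\om\Big|\le\sum_\xib a_\xib\,\eta_\xib\|\hat f\|_{L^2(U_\xib)},
\]
and another application of the Cauchy--Schwarz inequality gives the result.
\end{proof}

We use two standard facts from learning theory. If $P$ ranges over a real vector space of functions of dimension $v$, then the sets $\{P\ge0\}$ have VC dimension at most $v$ \cite{Dud78}. For such a class of polynomial sets, $m\ge\max\{v,32\}$ independent samples meet every set of probability greater than $1/4$, except with probability at most $2(2em/v)^v2^{-m/8}$ \cite[Appendix A2]{BEHW89}.

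\begin{lemma}
\label{box}
Let $B\subset\R^d$ be a box with half side lengths $b_j$, and let $B^\C$ be the closed polydisc with the same center and radii $b_j$. Suppose that $N\rho\ge M/\vol(B)$ on $B$ and that $M\ge C_1k_1\cdots k_d$, where the $k_j$ are positive integers and $C_1$ is a large absolute constant. With probability at least $1-Ce^{-cM}$, every real polynomial $P$ of degree less than $k_j$ in each $\omega_j$ satisfies
\[
\max_{B^\C}|P|\le e^{9(k_1+\dots+k_d)}\max_{\Omega\cap B}|P|.
\]
\end{lemma}
\begin{proof}
The distribution $\rho$ is a mixture in which the uniform distribution on $B$ has weight $M/N$. So $\Omega$ contains $m\ge M/2$ independent uniform points of $B$, except with probability $e^{-M/8}$.

Let $a=e^{-9\sum k_j}\max_{B^\C}|P|$. After rescaling $B$ to $[-1,1]^d$, Lemma \ref{remez} applies with $a_j=1$. Since $9^4<e^9$, one of the sets $\{\pm P-a\ge0\}$ fills at least $3/8$ of $B$. We apply the two facts above with $v=k_1\cdots k_d$. If $C_1$ is large, the uniform points meet all these sets except with probability $2e^{-cM}$.
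\end{proof}

\begin{lemma}[{\bf Frequencies Near the Origin}]
\label{low}
There is $c_0=c_0(d,p)>0$ with the following property. Put $r_0=c_0N^{1/d}$ and let $0<\gamma\le r_0$. With probability at least $1-Ce^{-cN}$,
\[
\eta_\xib\le4\exp(-cN^{1/d})\qquad\text{for all }\|\xib\|_\infty\le r_0.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{box} to $B=[-\gamma,\gamma]^d$, with $M=cN$ and all $k_j$ equal to $k=\lfloor c'N^{1/d}\rfloor$, where $c'$ is small. Let $F$ be real and admissible, and let $P$ be its Taylor polynomial at the origin of total degree less than $k$. By Bernstein's inequality,
\begin{equation}
\label{taylor}
|F(\om)-P(\om)|\le(2\|\om\|_1)^k/k!\le(2ed\|\om\|_\infty/k)^k.
\end{equation}
Since $F=0$ on $\Omega$, we get $\max_{B^\C}|P|\le e^{9dk}(2ed\gamma/k)^k$. By the maximum principle on complex lines through the origin, $|P|\le(2r_0/\gamma)^k\max_{B^\C}|P|$ on $[-2r_0,2r_0]^d$. Using \eqref{taylor} again, we find that $|F|\le2(Cr_0/k)^k$ on this cube. This is at most $2e^{-k}$ if $c_0$ is small.
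\end{proof}

\begin{lemma}[{\bf Frequencies Along a Tube}]
\label{high}
Let $d\ge2$, $\gamma_0\le\gamma\le r_0$, and $\|\xib\|_\infty>r_0$. Define $r>0$ by $r^{d-1}=N\gamma^{p-1}w(\xib)^{-p}$. If $r\ge C_2R_0$ for a sufficiently large constant $C_2$, then
\[
\Pbb\big(\eta_\xib>8e^{-cr}\big)\le C\exp\big(-cr^d\log(er/R_0)\big).
\]
\end{lemma}
\begin{proof}
By symmetry, assume that $|\xi_1|>r_0$. Note that $r_0\ge R_0$. For a constant $a\in(0,1]$ to be chosen, put
\[
k=\lfloor ar\rfloor,\qquad K=\big\lfloor\tfrac1{20}k\log(k/R_0)\big\rfloor.
\]
Once $a$ is fixed, we take $C_2$ so large that
\[
k\ge R_0,\qquad K\ge\max\{9dk,e^{14}\},\qquad K\ge cr\log(er/R_0).
\]
Let $B$ be the box with center $\xib$ and half side lengths $b_1=e^{-14}K$ and $b_2=\dots=b_d=R_0$. It contains $U_\xib$.

We first bound the density on $B$ from below. Let $x=R_0/r_0\le1$. Since $w(\xib)\ge r_0$ and $N=(r_0/c_0)^d$, we have $r\le Cr_0x^{(p-1)/(d-1)}$. Therefore
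\[
K\le Cr_0\,x^{(p-1)/(d-1)}\log(C/x)\le Cr_0\le C|\xi_1|.
\]
It follows that $\varrho(\omega_1)\ge c\gamma^{p-1}|\xi_1|^{-p}$ on $B$. For $j\ge2$, the inequalities $\gamma_0R_0\le\gamma\le R_0$ give $\varrho(\omega_j)\ge cR_0^{-1}(1+\xi_j^2)^{-p/2}$ on $B$. Hence $N\rho\ge M/\vol(B)$ on $B$, where $M=cr^{d-1}K$ and $c$ does not depend on $a$. We fix $a$ so small that $M\ge C_1Kk^{d-1}$. Then Lemma \ref{box} applies with $k_1=K$ and $k_2=\dots=k_d=k$, and its failure probability has the stated form.

Let $F$ be real and admissible. Expand it about $(\xi_2,\dots,\xi_d)$ in the last $d-1$ variables, to total degree less than $k$. Then expand each coefficient about $\xi_1$, to degree less than $K$. By Bernstein's inequality, the resulting polynomial $P$ satisfies
\[
\max_B|F-P|\le(2edR_0/k)^k+e^{2dR_0}(2eb_1/K)^K\le e^{K}e^{-20K}+e^Ke^{-12K}\le2e^{-11K}.
\]
The factor in Lemma \ref{box} is at most $e^{9K+9dk}\le e^{10K}$. Since $F=0$ on $\Omega$, we conclude that $\max_B|P|\le2e^{-K}$ and $\max_B|F|\le4e^{-K}$.
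\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $w\asymp w(\xib)$ on $U_\xib$, Lemma \ref{local} reduces the two parts to
\begin{equation}
\label{goal}
\E\eta_\xib^2\le C(w(\xib)/n_0)^{2s}\qquad\text{and}\qquad\eta_\xib\le C(w(\xib)/n_1)^s,
\end{equation}
respectively. The second bound must hold for all $\xib$ simultaneously, with probability at least $1-1/N$. For $\|\xib\|_\infty\le r_0$, both bounds follow from Lemma \ref{low}, because $n_1\le n_0\le N$.

Let $\|\xib\|_\infty>r_0$ and $j\in\{0,1\}$, and put $u=n_j/w(\xib)$. Let $u_0>1/c_0$ be a large constant. If $u\le u_0$, the bound $\eta_\xib\le1$ suffices. If $u>u_0$, then $n_j>N^{1/d}$. This forces $d\ge2$ by \eqref{order}, and the second term in \eqref{scales} is the larger one. So Lemma \ref{high} applies with
\[
r=u^{p/(d-1)}R_j.
\]
For $j=0$ it gives $\E\eta_\xib^2\le C\exp(-cu^{p/(d-1)})\le Cu^{-2s}$, which proves (a).

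For $j=1$, put $x=L/\gamma^d$, so that $\kappa=\log(e+x)$. Since $(R_1/\gamma)^d\ge\max\{1,x/\kappa\}$ and $R_0\le\gamma/\gamma_0$, we have $\log(eR_1/R_0)\ge c\kappa$. Therefore
\[
r^d\log(er/R_0)\ge cu_0^pR_1^d\kappa\ge cu_0^pL.
\]
Thus $\eta_\xib\le Cu^{-s}$ except with probability $CN^{-cu_0^p}$. At most $(3N)^d$ lattice points satisfy $w(\xib)\le n_1$. A union bound with $u_0$ large proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the lower bound in (i), take $f=f_t$ with $t=AN^{1/q}$, and use \eqref{order}, \eqref{target}, and Theorem \ref{lower}(a). For fixed $\gamma$ we have $n_0\asymp N^{1/q}$, so the upper bound follows from Theorem \ref{upper}(a) and Markov's inequality.

By part (b) of Theorems \ref{lower} and \ref{upper}, it remains to evaluate $n_1$. If $p\ge d$, then $n_1=N^{1/d}$ for all $\gamma$, by \eqref{order}. Let $p<d$. For fixed $\gamma$ we have $R_1\asymp(L/\log L)^{1/d}$, which gives (ii). For arbitrary $\gamma$, put $x=L/\gamma^d$. Then $R_1^d\ge L/\min\{x,\log(e+x)\}$, and so
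\[
\frac{\gamma^{p-1}}{R_1^{d-1}}\le L^{(p-d)/d}\,x^{-(p-1)/d}\min\{x,\log(e+x)\}^{(d-1)/d}\le CL^{(p-d)/d}.
\]
Hence $n_1\le CN^{1/p}L^{1/d-1/p}$ for every $\gamma>0$. For $\gamma=L^{1/d}$ we have $R_1=\gamma$ and $n_1=N^{1/p}L^{1/d-1/p}$. This proves (iii).
\end{proof}

\begin{remark}
Gaussian frequencies with covariance $\gamma^2\mathbf I_d$ have the rate $N^{-s/d}$. Their density is at most $C\rho$ with $p=d+1$. By rejection sampling, $N$ of them are contained among $\lceil CN/\delta\rceil$ samples from $\rho$ with probability at least $1-\delta$. Theorem \ref{main}(i) then gives a lower bound of order $N^{-s/d}$ for every $\gamma$. Conversely, the proof of Lemma \ref{low} uses only that the density is at least $c\gamma^{-d}$ on $[-\gamma,\gamma]^d$. Together with Lemma \ref{local}, it gives $\Ec\le CN^{-s/d}$ with high probability for $\gamma\le cN^{1/d}$.
\end{remark}

\section{Lower Bound for Random Feature Operator Learning}
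\label{Sec:Operator}

The estimator in \cite{LNS25} has the form $\hat G=R_\Vc\circ\Phi\circ S_\Uc$. Here $S_\Uc$ samples the input function, $\Phi$ is a trained map between finite-dimensional spaces, and the recovery map $R_\Vc$ takes values in $V_N$. That work measures functions in the norm
\[
\|f\|_\rho^2=\int_{\R^d}|\hat f(\om)|^2/\rho(\om)\,d\om.
\]
For Cauchy features this norm is equivalent to that of $H^1_{\mathrm{mix}}$, but the constants depend on $\gamma$. The next result shows that the rate $N^{-1/2}$ in \cite[Theorems 3.2 and 4.3]{LNS25} cannot be improved in this norm either, uniformly over a wide range of $\gamma$.

\begin{theorem}[{\bf Lower Bound for Operator Learning}]
\label{operator}
Let Assumption \ref{A:freq} hold with $p=2$, $d\ge2$, and $1\le\gamma\le N^{1/d}$. For $\vb\in\R^d$, let $G:L^2(D-\vb)\to L^2(D)$ be the advection operator $G(u)=u(\cdot-\vb)$. For $\delta\in(0,1)$ and $N\ge N_0$, there is a non-random real input $u$ with $\|u\|_\rho=1$ such that, with probability at least $1-\delta$,
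\[
\|G(u)-\hat G(u)\|_{L^2(D)}\ge\frac{c}{\sqrt N}
\]
for all maps $\hat G$ with values in $V_N$. The constants $c$ and $N_0$ depend only on $d$ and $\delta$.
\end{theorem}
\begin{proof}
In this range of $\gamma$ we have $n_0^2=N\gamma^{2-d}$. Let $t=An_0$. Since $\hat\chi$ is a Schwartz function and $\gamma\ge1$,
\[
\|f_t\|_\rho^2=(\pi\gamma)^d\int|\hat f_t(\om)|^2\prod_{j=1}^d\Big(1+\frac{\omega_j^2}{\gamma^2}\Big)d\om\le C\gamma^d\Big(1+\frac{t^2}{\gamma^2}\Big)\le CA^2N.
\]
The norm $\|\cdot\|_\rho$ is invariant under translation. Take $u=f_t(\cdot+\vb)/\|f_t\|_\rho$ and apply Theorem \ref{lower}(a).
\end{proof}

The operator $G$ is a linear isometry, and the bound does not involve the collocation points or the training set. It therefore persists when all fill-in distances tend to zero, and even when $G$ is known exactly.

\section{Conclusion}

We determined how well the span of tensor-product Cauchy and Student features approximates functions of mixed Sobolev smoothness. For Cauchy features on $H^1_{\mathrm{mix}}$, training can improve the Monte Carlo rate in one dimension and in no other. In dimensions three and higher, the worst-case error carries an unavoidable logarithmic factor, whose order is minimized by $\gamma=(\log N)^{1/d}$. Heavier tails improve the exponent, which approaches that of the best subspace as $p\to1$.

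The lower bounds hold for all scaling parameters, while the matching upper bounds are proved for $\gamma_0\le\gamma\le c_0N^{1/d}$. The upper bounds concern best approximation. They do not control the size of the coefficients, and they do not assert that min-norm interpolation attains the same rates. It remains open which of these rates can be attained by a numerically stable method based on point values.

\end{document}
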